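# A Nonsmooth Frank-Wolfe Algorithm with the Exact Optimal Rate and Smaller Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

Ravi, Collins and Singh analyzed a Frank-Wolfe (FW) method for nonsmooth convex minimization in which each iteration solves a min–max problem over nearby subgradients. They proved an $O(1/\sqrt k)$ error bound for Lipschitz objectives that satisfy a curvature condition. We change the rule that selects the subgradients and obtain, for every continuous convex objective, a certified error of at most $v_kV\le 4V/(k+4)$. Here $V$ bounds the oscillation of the objective on the feasible set, $v_0=1$, and $v_{k+1}=v_k-v_k^2/4$. No Lipschitz or curvature assumption is needed.

The factor $v_k$ is exactly optimal for every $k$. In high dimension, no deterministic feasible method that solves $k$ such subproblems can improve it, even with arbitrary neighborhoods and any fixed number of additional linear minimizations. For piecewise linear problems with at most $m$ pieces per subproblem, the coreset size for accuracy $\delta$ drops from $O(m/\delta^2)$ to $O(m/\delta)$.

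## 1 Introduction

Many optimization problems in data analysis are too large for an algorithm to work with all of their variables and constraints at once. A useful alternative is to solve a sequence of small subproblems whose number does not grow with the data. The FW algorithm [1] does this for smooth convex objectives. It reaches accuracy $\delta$ with $O(1/\delta)$ linear minimizations, and on the simplex each of them brings in one data point. Clarkson [2] used this fact to construct *coresets*, small subsets of the input that support a nearly optimal solution.

Many objectives in machine learning are nonsmooth, and FW can fail when its gradient is replaced by a subgradient. White [3] proposed choosing a direction that is good for all subgradients in a neighborhood of the iterate. Ravi, Collins and Singh [4] gave this method a convergence rate and derived coreset bounds from it. Their analysis requires $O(1/\delta^2)$ subproblems. We show that $O(1/\delta)$ subproblems suffice, as in the smooth case, and we determine the best possible error exactly.

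### 1.1 Overview of this work and related results

Let $D\subset\mathbb R^n$ be nonempty, compact and convex, and let $f:D\to\mathbb R$ be convex and continuous. We consider the problem
$$f_*=\min_{x\in D}f(x),$$
and write $\operatorname{osc}(f)=\max_D f-f_*$. Given $x\in D$ and a set $T$ of approximate subgradients at $x$, the subproblem of [3, 4] is
$$\min_{z\in D}\Phi(z),\qquad \Phi(z):=\sup_{d\in T}\langle d,z-x\rangle. \tag{1}$$

Theorem 1 of [4] assumes that $f$ is $L$-Lipschitz and that a generalized curvature constant satisfies $C_f(\epsilon)\le D_f/\epsilon$. It concludes that
$$f(x_k)-f_*\le\frac{2^{5/2}L+2^{3/2}D_f}{\sqrt{k+2}}. \tag{2}$$
Our main result replaces (2) by
$$f(x_k)-f_*\le v_kV\le\frac{4V}{k+4},\qquad v_0=1,\quad v_{k+1}=v_k-\frac{v_k^2}{4}, \tag{3}$$
for any $V\ge\operatorname{osc}(f)$, with one subproblem (1) per iteration.

*Relevance.* For a maximum of affine functions, (1) is a linear optimization problem that involves only the nearly active pieces. This covers the $\ell_1$-regularized SVM and balanced development. Our subproblems for these models have the same form as those of [4], so the saving in iterations carries over to the coreset. The bound (3) is also affine invariant, and it applies to objectives with unbounded slopes.

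*Relation to existing work.* To our knowledge, (2) was the best general rate for (1) with neighborhood subgradients. A recent variant for unbounded sets uses a curvature hypothesis of the same kind [5]. Other work falls into three groups.

1. **Linear subproblems.** For Euclidean Lipschitz objectives, $O(1/\delta^2)$ linear minimizations suffice [6, 7], and this is optimal in high dimension [8]. In fixed dimension the dependence on $\delta$ can be logarithmic [9]. The lower bound of [8] does not apply to (1), whose solutions need not be vertices.
2. **Full nonsmooth models.** Abs-smooth FW has an $O(1/k)$ rate [10]. It minimizes a piecewise linear model of $f$ over a contracted copy of $D$. For piecewise linear $f$, that model can be $f$ itself. Subproblem (1) keeps only the slopes of the nearly active pieces.
3. **Descent with enlarged subdifferentials.** Nearly active gradients and $\epsilon$-subgradients are classical tools [11, 12]. Goldstein [13] obtained descent by keeping the step inside the ball from which subgradients are collected; see [14] for recent complexity results. Cheung and Li [15] tied the neighborhood radius to the FW step size, for a different subproblem. We use both of these ideas.

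*Summary of contributions.* Section 2 identifies the property of $T$ that the analysis needs. Section 3 proves (3) with a computable certificate, and gives a version that does not need $V$. Section 4 derives coreset bounds and a bound on ordinary linear minimizations. Section 5 proves that $v_k$ cannot be improved.

## 2 Preliminary Concepts

For a convex function on $\mathbb R^n$, the neighborhood subdifferential is
$$T(x,r)=\bigcup_{\|u-x\|\le r}\partial f(u). \tag{4}$$
The algorithm of [4] uses the step size $\alpha_k=2/(k+2)$ and the radius $r_k=\sqrt{\alpha_k}$. With this radius, a sharper analysis cannot improve the order of (2).

**Example 1.** Take $f(x)=|x|$, $D=[0,1]$ and $x_0=1/2$. If the neighborhood of $x_k$ contains $0$, then $T=[-1,1]$ and the iterate does not move. Otherwise $r_k\le x_k\le1/2$, so $\alpha_k\le1/4$ and $x_{k+1}=(1-\alpha_k)x_k\ge 3r_k/4$. By induction, $f(x_k)-f_*\ge r_k/2=1/\sqrt{2(k+2)}$ for all $k$.

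*Basic idea.* A step of size $\alpha$ ends in $x+\alpha(D-x)$, so only subgradients on this set matter. Among these, we may ignore any whose supporting hyperplane lies far below $f(x)$ at $x$. That hyperplane is at most $\max_D f$ throughout $D$, and hence cannot rise much during a short step.

To make this precise, define the $\epsilon$-subdifferential relative to $D$ by
$$\partial^D_\epsilon f(x)=\{d:\ f(y)\ge f(x)+\langle d,y-x\rangle-\epsilon\ \text{ for all }y\in D\}.$$
We write $\operatorname{ri}D$ for the relative interior of $D$.

**Definition 1.** Let $x\in D$, $\alpha\in(0,1]$ and $\epsilon>0$. A nonempty set $T\subseteq\partial^D_\epsilon f(x)$ is *$(\alpha,\epsilon)$-admissible at $x$* if every point $u=x+\alpha(z-x)$ with $z\in\operatorname{ri}D$ has a subgradient $d\in\partial^D_0f(u)$ such that $d\in T$ or $d\notin\partial^D_\epsilon f(x)$.

Admissible sets always exist. Each such $u$ lies in $\operatorname{ri}D$ and therefore has a subgradient. Choose one at each $u$ and keep those in $\partial^D_\epsilon f(x)$. Any further element of $\partial^D_\epsilon f(x)$ may be added, and this set is nonempty because $f$ is continuous and $\epsilon>0$. Two constructions are especially convenient.

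**Lemma 1.**

(a) Suppose $f$ is convex on $\mathbb R^n$ and $L$-Lipschitz for a seminorm in which $D$ has diameter at most $R$, where $L,R>0$. Then $T(x,\alpha R)$ is $(\alpha,2LR\alpha)$-admissible at $x$.

(b) Suppose $f=\max_{i\le p}\ell_i$ with $\ell_i(x)=\langle a_i,x\rangle+b_i$, and put
$$I(x,\epsilon)=\{i:\ \ell_i(x)\ge f(x)-\epsilon\}.$$
Then $\{a_i:i\in I(x,\epsilon)\}$ is $(\alpha,\epsilon)$-admissible at $x$ for every $\alpha\in(0,1]$.

*Proof.* (a) The ball of radius $\alpha R$ about $x$ contains $x+\alpha(D-x)$, so only the inclusion in $\partial^D_{2LR\alpha}f(x)$ needs checking. Every $d\in\partial f(u)$ satisfies $|\langle d,w\rangle|\le L\|w\|$ for all $w$. Hence
$$f(y)\ge f(u)+\langle d,y-u\rangle\ge f(x)+\langle d,y-x\rangle-2L\|u-x\|.$$

(b) For $i\in I(x,\epsilon)$ we have $f(y)\ge\ell_i(y)\ge f(x)-\epsilon+\langle a_i,y-x\rangle$, which gives the inclusion. Now let $u\in D$ and choose $i$ with $\ell_i(u)=f(u)$, so that $a_i\in\partial_0^Df(u)$. If $a_i\in\partial^D_\epsilon f(x)$, the defining inequality at $y=u$ reads $\ell_i(x)\ge f(x)-\epsilon$. Thus $i\in I(x,\epsilon)$. ∎

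*A difference in definitions.* In [4], the set (4) is replaced by $\{\nabla f(x)\}$ when $f$ is differentiable on the whole neighborhood. This changes nothing for piecewise linear $f$. For general $f$ we keep the union, and this is necessary. Indeed, for $f=\|\cdot\|_2$ on the simplex $\Delta_n$, the set used in [4] is a single gradient or the whole unit ball. A vertex or $x$ itself then solves (1), and from a starting vertex these answers leave error at least $(k+1)^{-1/2}-n^{-1/2}$.

Keeping the union requires no new kind of solver. The resulting subproblem is the one that [4] poses for $f(x)+|t|$ on $D\times\{0\}$.

## 3 Convergence Results

As in [4], we count solutions of (1), and we postpone their cost to Section 4. For admissible $T$, the function $\Phi$ is convex and lower semicontinuous. It is finite on $D$, since $\Phi(z)\le f(z)-f(x)+\epsilon$. Thus (1) has a solution.

> **Algorithm 1.** Input: $x_0\in D$ and a positive number $V\ge\operatorname{osc}(f)$. Set $B_0=f(x_0)-V$.
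>
> For $k=0,1,2,\dots$
>
> 1. Set $\alpha_k=v_k/2$ and $\epsilon_k=\alpha_kV$.
> 2. Choose a set $T_k$ that is $(\alpha_k,\epsilon_k)$-admissible at $x_k$.
> 3. Let $s_k$ minimize $\Phi_k(z)=\sup_{d\in T_k}\langle d,z-x_k\rangle$ over $D$.
> 4. Set $x_{k+1}=x_k+\alpha_k(s_k-x_k)$.
> 5. Set $B_{k+1}=\max\{B_k,\ f(x_k)+\Phi_k(s_k)-\epsilon_k,\ f(s_k)-V\}$.

The numbers $B_k$ serve only as a certificate.

**Theorem 1.** For every continuous convex $f$ on $D$ and every $k\ge0$, Algorithm 1 satisfies $B_k\le f_*$ and
$$f(x_k)-f_*\le f(x_k)-B_k\le v_kV\le\frac{4V}{k+4}.$$

Taking $V=2LR$ and applying Lemma 1(a) gives a direct counterpart of (2).

**Corollary 1.** Under the hypotheses of Lemma 1(a), the choice $T_k=T(x_k,\alpha_kR)$ gives
$$f(x_k)-f_*\le\frac{8LR}{k+4}.$$

*Remarks.* The recursion in (3) is equivalent to
$$\frac1{v_{k+1}}=\frac1{v_k}+\frac1{4-v_k}.$$
Consequently $3/(k+3)\le v_k\le4/(k+4)$, and $kv_k\to4$.

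*Ingredients.* The proof combines a lower bound on $f_*$ with a bound on one step. The first is the approximate weak duality of [3, 4].

**Lemma 2.** If $\emptyset\ne T\subseteq\partial^D_\epsilon f(x)$, then $f(x)+\min_D\Phi-\epsilon\le f_*$.

*Proof.* Evaluate the inequality $\Phi(z)\le f(z)-f(x)+\epsilon$ at a minimizer of $f$. ∎

The second takes the place of the curvature estimate.

**Theorem 2.** Let $T$ be $(\alpha,\epsilon)$-admissible at $x$. For every $s\in D$,
$$f(x+\alpha(s-x))\le\max\big\{f(x)+\alpha\Phi(s),\ \ (1-\alpha)(f(x)-\epsilon)+\alpha f(s)\big\}. \tag{5}$$

*Proof.* Suppose first that $s\in\operatorname{ri}D$. Put $u=x+\alpha(s-x)$, let $d$ be the subgradient at $u$ from Definition 1, and set $\ell(y)=f(u)+\langle d,y-u\rangle$. Then $\ell\le f$ on $D$.

**Case 1: $d\in T$.** Here
$$f(u)=\ell(x)+\alpha\langle d,s-x\rangle\le f(x)+\alpha\Phi(s).$$

**Case 2: $d\notin\partial^D_\epsilon f(x)$.** We must have $\ell(x)<f(x)-\epsilon$, since otherwise $f\ge\ell$ would imply $d\in\partial^D_\epsilon f(x)$. Therefore
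$$f(u)=(1-\alpha)\ell(x)+\alpha\ell(s)\le(1-\alpha)(f(x)-\epsilon)+\alpha f(s).$$

For general $s\in D$, fix $c\in\operatorname{ri}D$ and apply (5) to $s_t=(1-t)s+tc\in\operatorname{ri}D$. Use $\Phi(s_t)\le(1-t)\Phi(s)+t\Phi(c)$ and the continuity of $f$, and let $t\downarrow0$. ∎

*Proof of Theorem 1.* Lemma 2 and $V\ge\operatorname{osc}(f)$ show that $B_k\le f_*$. Put $g_k=f(x_k)-B_k$, and abbreviate $\alpha=\alpha_k$ and $\epsilon=\epsilon_k$. Subtract $B_{k+1}$ from the two terms in (5). By step 5, the first becomes
$$(1-\alpha)\big(f(x_k)-B_{k+1}\big)+\alpha\big(f(x_k)+\Phi_k(s_k)-B_{k+1}\big)\le(1-\alpha)g_k+\alpha\epsilon.$$
The second becomes at most $(1-\alpha)(g_k-\epsilon)+\alpha V$. Since $\epsilon=\alpha V$, these two bounds coincide, and
$$g_{k+1}\le(1-\alpha_k)g_k+\alpha_k^2V. \tag{6}$$
We have $g_0=v_0V$. If $g_k\le v_kV$, then (6) gives
$$g_{k+1}\le\Big(1-\frac{v_k}2\Big)v_kV+\frac{v_k^2}4V=v_{k+1}V.\qquad∎$$

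*Comments.* Inequality (6) is the usual recursion for smooth FW [2], with $V$ in place of the curvature constant. The corresponding error term in [4] has order $\alpha_k^{3/2}$.

Other step sizes and inexact solutions are also allowed. Suppose $\alpha_k\in(0,1]$, $\epsilon_k=\alpha_kV$ and $\Phi_k(s_k)\le\min_D\Phi_k+\tau_k$. With $h_k=f(x_k)-f_*$, Lemma 2 gives $\Phi_k(s_k)\le-h_k+\epsilon_k+\tau_k$. Subtracting $f_*$ in (5) then yields
$$h_{k+1}\le(1-\alpha_k)h_k+\alpha_k^2V+\alpha_k\tau_k. \tag{7}$$

If no good value of $V$ is available, any lower bound on $f_*$ can replace it at an additive logarithmic cost.

**Theorem 3.** Start from $x_0\in D$ and any $B_0\le f_*$. While $g_k=f(x_k)-B_k>0$, set $\epsilon_k=g_k/2$ and solve (1) with a set $T_k$ that is $(\alpha,\epsilon_k)$-admissible at $x_k$ for all $\alpha\in(0,1]$. With $s_k$ the solution, put
$$V_k=\max\{f(x_k),f(s_k)\}-B_k,\qquad \alpha_k=\epsilon_k/V_k,$$
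$$x_{k+1}=x_k+\alpha_k(s_k-x_k),\qquad B_{k+1}=\max\{B_k,\ f(x_k)+\Phi_k(s_k)-\epsilon_k\}.$$
Then $B_k\le f_*$, and for $0<\delta\le g_0$ the gap $g_k$ is at most $\delta$ after at most
$$\Big\lceil\frac{4\operatorname{osc}(f)}\delta+4\ln\frac{g_0}\delta\Big\rceil$$
iterations.

*Proof.* Lemma 2 gives $B_k\le f_*$. We have $\alpha_k\le1/2$, $\epsilon_k=\alpha_kV_k$ and $f(s_k)-B_{k+1}\le V_k$. The derivation of (6) therefore applies with $V_k$ in place of $V$. Writing $\omega=\operatorname{osc}(f)$ and using $V_k\le\omega+g_k$, we get
$$g_{k+1}\le g_k-\frac{g_k^2}{4V_k}\le g_k-\frac{g_k^2}{4(\omega+g_k)}.$$
Let $F(t)=4\omega/t-4\ln t$. The function $-F'(t)=4(\omega+t)/t^2$ is positive and decreasing, so $F(g_{k+1})\ge F(g_k)+1$ whenever $g_{k+1}>0$. If $g_k>\delta$, it follows that
$$k<F(\delta)-F(g_0)\le\frac{4\omega}\delta+4\ln\frac{g_0}\delta.\qquad∎$$

## 4 Approximable Nonsmooth Problems

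We now apply these results to the problem families of [4].

### 4.1 Supremum of Linear Functions

Let $f=\max_{i\le p}\ell_i$, and let $A$ be the matrix with rows $a_i$. With the sets of Lemma 1(b), the subproblem is
$$\min_{z\in D,\ \tau\in\mathbb R}\ \tau\quad\text{subject to}\quad\langle a_i,z-x_k\rangle\le\tau\ \text{ for } i\in I(x_k,\epsilon_k). \tag{8}$$
This is the subproblem of [4], with the activity threshold reduced from order $k^{-1/2}$ to order $k^{-1}$. When run to accuracy $\delta$, both methods end with a threshold of order $\delta$.

Let $m_k=|I(x_k,\epsilon_k)|$ and $W=\operatorname{diam}_\infty(AD)$. We always have $\operatorname{osc}(f)\le W$, and the oscillation can be much smaller.

**Corollary 2 (coreset bound).** Let $D=\Delta_n$, let $x_0$ be a vertex, and take vertex solutions of (8). For $k=\lfloor4V/\delta\rfloor$, the iterate $x_k$ has error at most $\delta$ and at most $1+\sum_{j<k}m_j$ nonzero coordinates. If all $m_j\le m$, its support is a coreset of size at most $1+4mV/\delta$.

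*Proof.* The error bound is Theorem 1. At a vertex of the $j$th linear program, $n+1$ linearly independent constraints are active. At most $m_j+1$ of them come from the pieces and from $\sum_i z_i=1$. Hence at least $n-m_j$ coordinates of $s_j$ vanish. Finally, $x_k$ is a convex combination of $x_0,s_0,\dots,s_{k-1}$. ∎

Under the same bound on the number of pieces per subproblem, [4] gives a coreset of size $O(m/\delta^2)$.

*Tractability of subproblems.* When few pieces are nearly active, the gain persists if we count ordinary linear minimizations over $D$.

**Corollary 3.** Let $0<\delta\le V$, and suppose $|I(x,\delta)|\le m$ for every $x\in D$. A feasible point with error at most $\delta$ can be found deterministically with
$$O\Big(\frac{mV}\delta\,\log\frac{2V}\delta\,\log\Big(2+\frac W\delta\Big)\Big)$$
linear minimizations over $D$. The bound does not depend on $n$ or $p$.

*Proof.* Use the constant parameters $\alpha=\delta/(4V)$ and $\epsilon=\delta/4$, and solve each subproblem to within $\epsilon$. By (7), $h_k\le e^{-\alpha k}V+2\alpha V$. This is at most $\delta$ once $k\ge(4V/\delta)\ln(2V/\delta)$.

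We solve each subproblem through its dual, using the center of gravity method. For a continuous convex function from a convex body in $\mathbb R^q$ to $[-W,W]$, the best value among the first $t$ value-and-subgradient queries of this deterministic method is within $2W(1-1/e)^{t/q}$ of the minimum [16, Theorem 2.1].

Let $I=I(x_k,\epsilon)$. If $|I|=1$, one linear minimization solves (8). Otherwise apply the method to $-\psi_D$ on the simplex of probability vectors on $I$, where
$$\psi_D(\mu)=\min_{z\in D}\sum_{i\in I}\mu_i\langle a_i,z-x_k\rangle.$$
One linear minimization supplies a value and a subgradient. Take $t=O(m\log(2+W/\delta))$, large enough to make the error bound at most $\epsilon$, and let $D'$ be the convex hull of the $t$ returned points.

The same answers are valid values and subgradients for $-\psi_{D'}$. Applying the guarantee to that function gives $\max\psi_{D'}\le\max\psi_D+\epsilon$. By the minimax theorem, $\min_{D'}\Phi_k\le\min_D\Phi_k+\epsilon$. Minimizing $\Phi_k$ over $D'$ requires no further access to $D$. ∎

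#### 4.1.1 $\ell_1$-norm-regularized SVM

The hard-margin dual in [4] minimizes $\|A^+u-A^-w\|_\infty$ over a product of two simplices. Its pieces are the signed features, and we may take $V=W$. The second equality constraint allows one more nonzero coordinate in each subproblem solution. If at most $m$ signed features enter each subproblem, the proof of Corollary 2 gives a coreset of at most $2+4(m+1)W/\delta$ examples.

#### 4.1.2 Balanced development

After scaling by prices and requirements, the primal problem is to maximize $\phi(x)=\min_{i\le p}(Ax)_i$ over $\Delta_n$, where $A\ge0$ has no zero row. Let $\phi_*$ be the optimum and put $f=-\phi$. Since $\phi\ge0$, we have $\operatorname{osc}(f)\le\phi_*$.

The number $U=\min_i\max_jA_{ij}$ satisfies $\phi_*\le U\le p\phi_*$. The second inequality follows by averaging a best column for each row. Apply Theorem 3 with $B_0=-U$. For $0<\delta<1$, it gives a point with $\phi(x)\ge(1-\delta)\phi_*$ after at most
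$$\lceil4/\delta+4\ln(p/\delta)\rceil$$
subproblems. This relative guarantee does not depend on the magnitudes of the entries of $A$.

### 4.2 Multiway Graph Cuts, 1-median and Sparse PCA

The graph cut objective has the form $\|Ax\|_1$, and the 1-median objective is $\frac1n\sum_i\|Ax-p_i\|_2$. They are 1-Lipschitz for the seminorms $\|A\,\cdot\|_1$ and $\|A\,\cdot\|_2$, so Corollary 1 applies. The sparse PCA objective of [4] is piecewise linear, so Lemma 1(b) applies.

| Problem | Error after $k$ subproblems |
|---|---|
| $\ell_1$-SVM, sparse PCA | $4\operatorname{diam}_\infty(AD)/(k+4)$ |
| Graph cuts | $8\operatorname{diam}_1(AD)/(k+4)$ |
| 1-median | $8\operatorname{diam}_2(A\Delta_n)/(k+4)$ |

For 1-median, keeping the union (4) can make subproblem solutions dense. We do not claim a smaller coreset for that problem.

## 5 Tightness of Convergence

Throughout this section, $f(x)=\max_{i\le n}x_i$. For any nonempty $N\subseteq\mathbb R^n$, the convex hull of $\bigcup_{u\in N}\partial f(u)$ equals $\operatorname{conv}\{e_i:i\in I\}$ for some nonempty $I$. Whatever its radius or shape, a neighborhood of a base point $y$ therefore gives a subproblem of the form
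$$\min_{z\in D}\ \max_{i\in I}\,(z_i-y_i). \tag{9}$$

### 5.1 The order of the rate

**Proposition 1.** Let $D=\Delta_n$ and $x_0=e_1$. There is a fixed rule for selecting solutions of (9) with the following property. Any method whose base points and output lie in the convex hull of $x_0$ and its previous answers has error at least $1/(k+1)-1/n$ after $k$ subproblems.

*Proof.* If some index $j$ is missing from $I$, then $e_j$ solves (9). If $I$ contains every index, then $y$ solves (9), because $\sum_i(z_i-y_i)=0$. Each answer thus adds at most one coordinate to the support. The output has value at least $1/(k+1)$, while $f_*=1/n$. ∎

This holds for randomized methods too. Since $L=1$ and $R\le2$ in every $\ell_p$ norm, the order $LR/k$ in Corollary 1 is optimal in each of these norms.

### 5.2 The exact value

Let $\mathcal D(x_0)$ be the family of polytopes $D\ni x_0$ on which $0\le f\le1$. A *$(k,K)$-method* is a deterministic procedure that knows $n$, $f$ and $x_0$, and learns about $D$ only through two kinds of adaptive queries:

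- at most $k$ *min–max queries* (9), with any nonempty $I$;
- at most $K$ *linear queries* $\min_{z\in D}\langle c,z\rangle$, with any $c\ne0$.

Each query returns its entire solution set, so tie-breaking plays no role. The method must be feasible: for every $D\in\mathcal D(x_0)$, its base points $y$ and its output lie in $D$.

Algorithm 1, with $V=1$ and the sets of Lemma 1(b), is a $(k,0)$-method with error at most $v_k$. The next theorem shows that $v_k$ is the exact dimension-free minimax error.

**Theorem 4.** For all integers $k,K\ge0$ and every $\delta>0$, there are $n$ and $x_0\in\mathbb R^n$ such that every $(k,K)$-method has error at least $v_k-\delta$ on some $D\in\mathcal D(x_0)$.

The proof uses a resisting oracle in the sense of Nemirovski and Yudin [17]. We maintain many parallel copies of each affine piece at closely spaced heights. Whatever the query, some copies decrease no more than the subproblem forces them to, while lower copies are unconstrained and rise as far as possible. These two kinds of copies realize the two terms of (5).

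*Proof.* Fix an integer $M\ge\max\{2,(k+1)/\delta\}$, and put
$$J=k+K,\qquad\eta=\frac1{M(J+1)},\qquad\rho=\frac\eta{2(k+2)}.$$
We construct points $u^0=x_0,u^1,u^2,\dots$, one new point per query, and write $H_j=\operatorname{conv}\{u^0,\dots,u^j\}$. Query $j$ is answered by its solution set over $H_j$. At the end we add the point $u^\infty=\mathbf 1/M$.

**Ladders and invariants.** At time $j$, a *ladder* is a list of distinct coordinates $i_0,i_1,\dots$, called rungs, such that
$$z_{i_q}=z_{i_0}-q/M\qquad\text{for all }z\in H_j.$$
Its *top function* is $\lambda(z)=z_{i_0}$. We maintain disjoint ladders, grouped into classes. Ladders in one class have the same top function on $H_j$. A coordinate is *live* if it belongs to a ladder and *dead* otherwise. Dead coordinates remain dead.

Initially there is one class of $P$ ladders, each with $kM+1$ rungs, and $x_0$ equals $1-q/M$ on rung $q$. There is also one dead coordinate, on which $x_0$ equals $0$. Thus $n=P(kM+1)+1$.

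Each step below turns a class of size $P'$ into one or two classes of size at least $\min\{\lfloor(P'-J-2)/2\rfloor,\lfloor\rho P'\rfloor\}$. We can therefore choose $P$, depending only on $k$, $K$ and $M$, so that no class becomes empty in $J$ steps.

After $j$ queries, of which $r$ are min–max queries, the following will hold.

- **(A)** We have $u^j\in[-k,1]^n$, and $u^j_i\in[j\eta,1-j\eta]$ for every dead coordinate $i$.
- **(B)** Every ladder has between $(k-r)M+1$ and $kM+1$ rungs.
- **(C)** For every $z\in H_j$, some top function satisfies $\lambda(z)\ge v_r-r/M$.

These statements hold at $j=0$. Call $u^\infty$ and the points $u^l$ with $l>j$ *later points*. By (A), every later point has entries in $[(j+1)\eta,\,1-(j+1)\eta]$ on the coordinates that are dead at time $j$. We will use this to prove, for $j\ge1$:

- **(D)** Adding later points to $H_j$ and taking the convex hull does not change the solution set of query $j$.

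By (A) and the initially dead coordinate, each $H_j$ belongs to $\mathcal D(x_0)$. By (D), the first $j-1$ answers are correct for the instance $H_{j-1}$. Hence query $j$ respects the budgets, and by feasibility its base point, if it has one, lies in $H_{j-1}$.

To *give a ladder height $b\in[0,1]$* will mean to set $u^j$ equal to $b-q/M$ on rung $q$. This preserves the ladder property and produces entries in $[-k,1]$.

**Case 1: query $j$ is a min–max query $(y,I)$.** Let $r<k$ be the number of earlier min–max queries. Put $\bar u=j\eta\mathbf 1$, and let $\gamma$ be the value of (9) over $\operatorname{conv}(H_{j-1}\cup\{\bar u\})$. Write one minimizer as $(1-t)w+t\bar u$, with $w\in H_{j-1}$ and $t\in[0,1]$.

By the minimax theorem there is a probability vector $\mu$ supported on $I$ such that
$$\langle\mu,z-y\rangle\ge\gamma\qquad\text{for }z\in\{u^0,\dots,u^{j-1},\bar u\}. \tag{10}$$
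Only $j+1$ linear functions of $\mu$ occur here. By Carathéodory's theorem, we may assume that $\mu$ has at most $j+2$ nonzero entries. Delete every ladder that meets its support, so that all coordinates of these ladders become dead.

Define the *cap* of coordinate $i$ by
$$\kappa_i=\frac{\gamma+y_i-(1-t)w_i}{t}\quad\text{if }t>0,\qquad\kappa_i=+\infty\quad\text{if }t=0.$$
Since $(1-t)w+t\bar u$ has value $\gamma$,
$$\kappa_i\ge j\eta>0\qquad\text{for all }i\in I. \tag{11}$$
Because $y,w\in H_{j-1}$, all top rungs in a class have the same cap $\kappa$. The cap of rung $q$ is $\kappa-q/M$.

Set $u^j_i=j\eta$ on all dead coordinates, including those deleted below. Treat each class as follows.

- If $\kappa\ge1$ or $\kappa\le0$, give its ladders height $1$. In the first case no entry exceeds its cap. In the second, no rung belongs to $I$, by (11).
- If $0<\kappa<1$, split the class into two halves, as equal as possible. Give the first half height $\kappa$, so that its entries equal their caps. In the second half, delete the top $\lceil\kappa M\rceil$ rungs of each ladder, renumber the remaining rungs from $0$, and give the ladders height $1$. These remaining rungs have nonpositive caps, so none belongs to $I$.

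Properties (A) and (B) hold, since each surviving ladder loses at most $M$ rungs.

To prove (D), note that $u^j_i\le\kappa_i$ for every $i\in I$. Hence $(1-t)w+tu^j\in H_j$ has value at most $\gamma$ in (9). The support of $\mu$ is dead, so $\langle\mu,u^j\rangle=\langle\mu,\bar u\rangle$. Thus the inequality in (10) holds throughout $H_j$. It holds strictly at every later point $u$, because $\langle\mu,u\rangle\ge(j+1)\eta$. The objective of (9) is at least $\langle\mu,z-y\rangle$, so a convex combination with positive weight on a later point cannot be optimal.

To prove (C), write $z\in H_j$ as $z=(1-\alpha)x+\alpha u^j$ with $x\in H_{j-1}$. Choose an old class with $\lambda(x)\ge v_r-r/M$. If the class was not split, then
$$\lambda(z)=(1-\alpha)\lambda(x)+\alpha\ge(1-\alpha)\lambda(x)+\alpha^2.$$
If it was split, the two new top functions satisfy
$$\lambda'(z)=(1-\alpha)\lambda(x)+\alpha\kappa,\qquad\lambda''(z)\ge(1-\alpha)\Big(\lambda(x)-\kappa-\frac1M\Big)+\alpha.$$
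Averaging with weights $1-\alpha$ and $\alpha$ cancels $\kappa$:
$$\max\{\lambda'(z),\lambda''(z)\}\ge(1-\alpha)\lambda'(z)+\alpha\lambda''(z)\ge(1-\alpha)\lambda(x)+\alpha^2-\frac1M.$$
In both cases, some top function at $z$ is at least
$$(1-\alpha)v_r+\alpha^2-\frac{r+1}M\ \ge\ v_r-\frac{v_r^2}4-\frac{r+1}M\ =\ v_{r+1}-\frac{r+1}M.$$

**Case 2: query $j$ is a linear query $c$.** In each class of size $P'$, keep the $\lfloor\rho P'\rfloor$ ladders with the smallest sums of $|c_i|$ over their rungs, and delete the others. The live coordinates then satisfy $\sum_{i\text{ live}}|c_i|\le\rho\|c\|_1$.

Give all remaining ladders height $1$. On a dead coordinate, set $u^j_i=j\eta$ if $c_i\ge0$, and $u^j_i=1-j\eta$ otherwise. Properties (A) and (B) are immediate. Property (C) persists because $(1-\alpha)\lambda(x)+\alpha\ge\lambda(x)$.

For every later point $u$, separating the dead and live coordinates gives
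$$\langle c,u-u^j\rangle\ge\eta(1-\rho)\|c\|_1-(k+1)\rho\|c\|_1\ge\frac\eta2\|c\|_1>0.$$
This proves (D).

**Conclusion.** Suppose the method stops after $j$ queries and outputs $\hat x$. All answers are correct for the instance $H_j$, so $\hat x\in H_j$. By (C) and the monotonicity of $(v_r)$, we have $f(\hat x)\ge v_k-k/M$.

By (D), the same answers are correct for $D=\operatorname{conv}(H_j\cup\{u^\infty\})$, which also belongs to $\mathcal D(x_0)$. The method therefore outputs $\hat x$ on $D$. There $f_*\le f(u^\infty)=1/M$, so its error is at least $v_k-(k+1)/M\ge v_k-\delta$. ∎

## 6 Discussion

The min–max subproblem supports the same $O(1/k)$ rate for nonsmooth objectives that linear minimization supports for smooth ones. The oscillation of the objective takes the place of both constants in [4], and Theorems 1 and 4 identify the optimal error for every number of subproblems.

Three limits of these results should be kept in mind. *First*, the main bound counts min–max subproblems, which can be expensive. The gains in coreset size and in linear minimizations require few nearly active pieces, as does the corresponding coreset analysis in [4]. Without some such restriction, the $\Omega(1/\delta^2)$ bound of [8] applies.

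*Second*, the lower bounds concern sets generated by neighborhoods or by selections of affine pieces. They do not cover arbitrary subsets of the $\epsilon$-subdifferential.

*Third*, Theorem 4 gives the exact constant for deterministic feasible methods. For randomized methods, and for Lipschitz classes in a fixed $\ell_p$ norm, we have established only the order of the rate, in the model of Proposition 1.
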